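# Berry–Esseen bounds and minimax lower bounds for a single-index model with massive data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Jiang and Peng (2023) stated a central limit theorem for a divide-and-conquer estimator of the index in a single-index model. We replace it by a theorem with error bounds. We assume a fixed number of bounded covariates, three error moments, and two bounded derivatives for the link and for the conditional mean of the covariates. The index must be identified and nondegenerate, with a Lipschitz density bounded away from zero on an interval. For any partition of the $n$ observations, our procedure uses nine rounds and messages of $O(n^{1/4})$ numbers. Its confidence regions have coverage error $O(n^{-1/2})$. If two conditional covariance functions are also Lipschitz, the estimator is within $O(n^{-2/5})$ of its normal limit, uniformly over convex sets. No estimator has a better worst-case rate under these assumptions, even with pooled data. For two covariates, the one-sided coverage error $n^{-1/2}$ is also minimax among root-$n$ confidence limits.

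**KEYWORDS** Single-index model; divide-and-conquer method; Berry–Esseen bound; cross-fitting; second-order efficiency

## 1. Introduction

In a single-index model, the response depends on $p\ge2$ covariates through one linear combination. We observe $n$ independent copies of $(X,Y)$, where $X=(X_1,Z^\top)^\top$, $Z\in\mathbb R^d$, $d=p-1$, and

$$Y=g_0(U)+\varepsilon,\qquad U=U_{\gamma_0},\qquad U_\gamma=X_1+Z^\top\gamma,\qquad E(\varepsilon\mid X)=0. \tag{1}$$

The link $g_0$ is unknown and the target is $\gamma_0$. Put $m(u)=E(Z\mid U=u)$, $\eta=Z-m(U)$ and

$$V=E\{g_0'(U)^2\eta\eta^\top\},\qquad S=E\{g_0'(U)^2\eta\eta^\top\varepsilon^2\},\qquad \Omega=V^{-1}SV^{-1}.$$

Full-sample semiparametric least squares has limiting covariance $\Omega$ (Ichimura, 1993). When the error variance is constant, this is the efficiency bound (Newey & Stoker, 1993).

Massive datasets are stored in blocks. Jiang et al. (2020) averaged block estimators, which restricts the number $M$ of blocks. Several rounds of communication relax such restrictions; see Jordan et al. (2019) for parametric models and Chen et al. (2022) for binary response models. For model (1), Jiang and Peng (2023, Theorem 2.1) stated asymptotic normality after $1+\log_2(1/c)$ rounds. They assumed blocks of size $n^c$, an initial estimator with error $O_p(n^{-c/2})$, and four error moments. Their algorithm evaluates a smoother at all $n$ index values in every block, and their theorem gives no rate for the normal approximation.

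That rate is a difficult question even with pooled data, because $g_0'$ can be estimated only to accuracy $n^{-1/5}$. The general bound of Chernozhukov et al. (2023) is no smaller than such a nuisance error. Fava (2026) obtains the rate $n^{-1/2}$ for cross-fitting under locality conditions. Robinson (1995) and Nishiyama and Robinson (2000) obtain it for averaged derivatives, which need higher smoothness and are generally inefficient. Härdle and Tsybakov (1993) and Härdle et al. (2009) give higher-order expansions for particular estimators, and Xu et al. (2026) give an exact test for Gaussian covariates. The closest lower bound is that of Dalalyan et al. (2006). For a shifted signal in Gaussian white noise, they identified the second-order term of the quadratic risk with the risk of estimating the signal's derivative, which is of order $n^{-2/5}$ for two derivatives.

We keep the smoothness and design conditions of Jiang and Peng, assume three moments, and assume identifiability and nondegeneracy in place of an initial estimator. Under these conditions we prove the following.

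1. The limit $N(0,\Omega)$ is attained for every partition, including $M=n$, in nine rounds with messages of $O(n^{1/4})$ numbers.
2. A studentized statistic satisfies a Berry–Esseen bound of order $n^{-1/2}$ over convex sets. It yields regions asymptotically equal to the full-sample Wald ellipsoid. For $p=2$, its one-sided coverage error has the minimax order among root-$n$ confidence limits.
3. Under one further Lipschitz condition, the estimator approaches $N(0,\Omega)$ at the rate $n^{-2/5}$, which is minimax over all estimators.

Section 2 gives the method, the theorems and the algorithm. Section 3 has final remarks, and the proofs are in the Appendix.

## 2. Methodology and main results

### 2.1. Cyclic divide-and-conquer method

Fix $L\ge1$. Let $\mathcal G$ be the class of functions $\phi$ on $\mathbb R$ with $|\phi|\le L$, $|\phi'|\le L$ and $\phi'$ Lipschitz with constant $L$. A *pilot* consists of a vector $\tilde\gamma$, a function $\tilde g\in\mathcal G$, and an interval $[\hat a,\hat b]$ that estimates the support of $U$.

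Consider a batch of $N$ observations independent of the pilot. Write $\langle\cdot\rangle$ for the batch average and $\tilde U=U_{\tilde\gamma}$. Divide $[\hat a,\hat b]$ into two end cells of length $(\hat b-\hat a)N^{-1/5}$ and $\lceil N^{1/4}\rceil$ equal inner cells. Let $\mathcal H$ be the space of continuous functions that are linear on each cell, extended linearly beyond the endpoints. Let $\Pi$ denote least squares regression on $\{\phi(\tilde U):\phi\in\mathcal H\}$ within the batch. Let $w$ be the continuous function that equals $\tilde g'$ on the inner cells and is constant on either side of them. Define

$$R=(I-\Pi)\{w(\tilde U)(I-\Pi)Z\}.$$

Let $\kappa$ be the $d\times d$ matrix with entries in $\mathcal H$ such that

$$\langle\kappa(\tilde U)\phi(\tilde U)\rangle=\mathcal L(\phi):=\langle RZ^\top\phi'(\tilde U)\rangle\qquad\text{for all }\phi\in\mathcal H. \tag{2}$$

With $R(\gamma)=R-\kappa(\tilde U)(\gamma-\tilde\gamma)$, put

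$$\Psi(\gamma)=\langle R(\gamma)Y\rangle,\qquad \hat B(\gamma)=\big\langle R(\gamma)R(\gamma)^\top\{Y-\tilde g(\tilde U)\}^2\big\rangle. \tag{3}$$

The function $\Psi$ is affine in $\gamma$, with slope $-\hat A$, where $\hat A=\langle\kappa(\tilde U)Y\rangle$. Partialling out within the batch makes the bias a product of two approximation errors, as in Donald and Newey (1994). The correction (2) cancels the first-order effect of the pilot error and keeps $\Psi$ linear in the responses.

Now split the observations by their labels into six folds $D_1,\dots,D_6$ of size $N=\lfloor n/6\rfloor$. The folds need have no relation to the storage blocks. Compute a pilot from each of $D_1,D_2,D_3$ as in Section 2.3. Evaluate (3) on $D_k$ with the pilot from $D_{\pi(k)}$, where

$$\pi(1)=3,\qquad\pi(2)=1,\qquad\pi(3)=2,\qquad\pi(4)=\pi(5)=\pi(6)=1.$$

The estimator $\hat\gamma$ and the studentized statistic $T_n$ are defined by

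$$\sum_{k=1}^6\Psi_k(\hat\gamma)=0,\qquad T_n(\gamma)=\sqrt{N/6}\,\sum_{k=1}^6\hat B_k(\gamma)^{-1/2}\Psi_k(\gamma). \tag{4}$$

Cross-fitting goes back at least to Schick (1986), and Luedtke and van der Laan (2016) standardize the terms of a sum separately. The purpose of the three-cycle is that the nuisance error enters the bound only through its cube, $n^{-3/5}$. The other three folds, which train no pilot, smooth the distribution of the sum.

### 2.2. Normal approximation of the resulting estimator

Fix $\lambda>0$ and a compact set $\Gamma\subset\{\gamma:|\gamma|\le L\}$. The procedure uses $L$ and $\Gamma$. We impose the following conditions.

**(C1)** $|X|\le L$. The support of $U$ is an interval $[a,b]$, on which its density $f$ is $L$-Lipschitz and $1/L\le f\le L$.

**(C2)** The link $g_0$ and the components of $m$ have extensions in $\mathcal G$.

**(C3)** $E(\varepsilon\mid X)=0$ and $E(|\varepsilon|^3\mid X)\le L$.

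**(C4)** $V\ge I/L$, $S\ge I/L$ and $\gamma_0\in\Gamma$. For all $\gamma\in\Gamma$ and $\phi\in\mathcal G$,
$$E\{\phi(U_\gamma)-g_0(U)\}^2\ge\lambda^2|\gamma-\gamma_0|^2. \tag{5}$$

**(C5)** $K_0(u)=E(\eta\eta^\top\mid U=u)$ and $K_1(u)=E(\eta\eta^\top\varepsilon^2\mid U=u)$ are $L$-Lipschitz on $[a,b]$.

Let $\mathcal P$ be the class of laws satisfying (C1)–(C4), and $\mathcal P_1$ the subclass that also satisfies (C5).

**Remark 2.1:** Conditions (C1)–(C3) are uniform versions of those of Jiang and Peng (2023), with three moments in place of four. Inequality (5) follows from the other conditions when $\lambda$ and the diameter of $\Gamma$ are small enough in terms of $p$ and $L$; see the Appendix. By compactness, a given law therefore satisfies (5) for some $\lambda$ unless another $\gamma\in\Gamma$, with a link in $\mathcal G$, gives the same regression function.

For a random vector $T\in\mathbb R^d$ and $\zeta\sim N(0,I)$, write
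$$\rho(T)=\sup_{A\text{ convex}}|P(T\in A)-P(\zeta\in A)|.$$

**Theorem 2.1:** *Suppose (C1)–(C4) hold and the data are divided into blocks in any way. The following statements hold uniformly over $\mathcal P$, with $C$ depending only on $p,L,\lambda$.*

*(i) $\sqrt n(\hat\gamma-\gamma_0)$ converges in distribution to $N(0,\Omega)$, and $P(|\hat\gamma-\gamma_0|\ge n^{-1/3})\le Cn^{-1/2}$.*

*(ii) $\rho\{T_n(\gamma_0)\}\le Cn^{-1/2}$. Uniformly over $|\gamma-\hat\gamma|\le n^{-1/3}$,*
$$T_n(\gamma)=\sqrt n\,S^{-1/2}V(\hat\gamma-\gamma)+o_p(1+\sqrt n|\gamma-\hat\gamma|). \tag{6}$$
*If $p=2$, then $T_n$ is continuous and strictly decreasing on this interval with probability at least $1-Cn^{-1/2}$.*

*(iii) If (C5) also holds, then $\rho\{\sqrt n\,\Omega^{-1/2}(\hat\gamma-\gamma_0)\}\le Cn^{-2/5}$.*

Thus the region $\{\gamma:|\gamma-\hat\gamma|\le n^{-1/3},\ |T_n(\gamma)|^2\le\chi^2_{d,1-\alpha}\}$ has coverage $1-\alpha+O(n^{-1/2})$. By (6), it is asymptotically the Wald ellipsoid.

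For $p=2$, let $\theta^+$ be the largest $\gamma$ in the same interval with $T_n(\gamma)\ge\Phi^{-1}(\alpha)$, or the left endpoint if there is none. Here $\Phi$ is the standard normal distribution function. Then $\theta^+-\gamma_0=O_p(n^{-1/2})$ and $P(\gamma_0\le\theta^+)=1-\alpha+O(n^{-1/2})$, uniformly over $\mathcal P$.

The next theorem applies to all procedures with access to the pooled data. Let $\theta_0$ be the first coordinate of $\gamma_0$.

**Theorem 2.2:** *Let $p\ge2$ and let $L$ be sufficiently large. Let $\Gamma$ be a sufficiently small ball about the origin and $\lambda$ sufficiently small. For each $t>0$ there is $c>0$ such that, for all large $n$, the following hold.*

*(i) Every estimator $\check\theta$ satisfies*
$$\sup_{P\in\mathcal P_1}\max_\pm P\big\{\pm\sqrt n(\check\theta-\theta_0)\ge t\,\Omega_{11}^{1/2}\big\}\ge\Phi(-t)+cn^{-2/5}.$$

*(ii) Every statistic $\theta^+$ with $\inf_{P\in\mathcal P_1}P(\sqrt n|\theta^+-\theta_0|\le t)\ge1/2$ satisfies, for every $\alpha\in(0,1)$,*
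$$\sup_{P\in\mathcal P_1}|P(\theta_0\le\theta^+)-(1-\alpha)|\ge cn^{-1/2}.$$

Part (i) matches Theorem 2.1(iii) for every $p$. Part (ii) matches the confidence limit above when $p=2$.

**Remark 2.2:** Jiang and Peng state the covariance $\Sigma^{-1}S\Sigma^{-1}$, where their proof takes $\Sigma=E\{g_0'(U)^2ZZ^\top\}$. This equals $\Omega$ when $m=0$, but no estimator attains it uniformly over the class in Theorem 2.2. To see this, take $p=2$ and replace $Z$ by $Z+1$ in the proof of part (i). The link is translated, while $V$, $S$ and the information in the data are unchanged. However, $\Sigma/V$ now exceeds one by a fixed amount, so their limit has lighter tails than part (i) permits.

### 2.3. Algorithm

Let $\mathcal G_N$ be the set of quadratic splines in $\mathcal G$ with knots in $N^{-1/5}\mathbb Z$. Steps 2–4 run in parallel on $D_1,D_2,D_3$. Each batch in these steps consists of observations of the fold not used earlier. If a step is undefined, or an iterate has norm above $2L$, the output is set to zero.

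**Step 1:** Assign the observations to the six folds by their labels.

**Step 2:** Send $n_0=\lceil N^{1/4}\rceil$ observations to the centre and clip their responses at $\pm n_0^{1/10}$. Compute their least squares fit $(\gamma^0,g^0)$ over $\Gamma\times\mathcal G_N$. From now on, the interval $[\hat a,\hat b]$ attached to a vector $\gamma$ is the range of $U_\gamma$ over these observations.

**Step 3:** For $q=1,\dots,5$, take $2\lceil\log N\rceil+1$ batches of size $N_q=\lceil N^{(2/3)^{6-q}}\rceil$. On each, find the root of $\Psi$ with pilot $(\gamma^{q-1},g^0)$. Let $\gamma^q$ be the coordinatewise median of the roots. Repeat once more with seven batches of size $N_6=\lfloor N/21\rfloor$, and call the result $\tilde\gamma$.

**Step 4:** Cut $[\hat a,\hat b]$ into $\lceil N^{1/5}\rceil$ equal cells, and double each end cell outwards. On a batch of size $\lfloor N/3\rfloor$, fit a line in $\tilde U$ within each cell, obtaining $\check g$. Let $\tilde g$ minimize, over $\phi\in\mathcal G_N$,
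$$\int_{\text{all cells}}(\phi-\check g)^2+\sup_{\text{end cells}}(\phi-\check g)^2.$$

**Step 5:** Compute (3) on the six folds, and then (4).

The quantities in (3) are functions of the cellwise sums of monomials of degree at most six in $(\tilde U,w(\tilde U),\tilde g(\tilde U),Z,Y)$. These sums add across blocks, as do those in Step 4, so the output does not depend on the partition. There are $1+6+1+1=9$ rounds. In each, a block passes through its data once and exchanges $O(n^{1/4})$ numbers with the centre.

## 3. Final remarks

Estimating $g_0'$ forces extra tail probability of order $n^{-2/5}$ in the worst case. Studentizing each fold accounts for this loss, which is why coverage can be more accurate than the normal approximation to the estimator.

The bounds concern fixed $p$ and, through (C1), exclude index densities that vanish at the boundary. We have not optimized the constants or studied the method numerically. Nine rounds is more than the number stated by Jiang and Peng unless the blocks are very small. For $p>2$, we prove the coverage error $n^{-1/2}$ for joint regions only.

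## Appendix

In the upper bounds, implied constants depend only on $p,L,\lambda$ and on the constants in the hypotheses of each lemma. We may assume that $N$ is large. We may also take $n=6N$, since rescaling by $1+O(1/n)$ changes $\rho$ by $O(1/n)$.

Write $\|v\|_2^2=E|v|^2$, $\|v\|_N^2=\langle|v|^2\rangle$ and $\sigma^2=E(\varepsilon^2\mid X)$. For matrices, $|\cdot|$ is the operator norm. We use three known facts.

**(F1)** If independent centred vectors $\xi_i$ have a sum with covariance $I$, then $\rho(\sum\xi_i)\le C_d\sum E|\xi_i|^3$ (Bentkus, 2005).

**(F2)** For convex $A$, $P\{\operatorname{dist}(\zeta,\partial A)\le r\}\le C_dr$ (see Ball, 1993).

**(F3)** If $\phi$ is a difference of two members of $\mathcal G$, then $\|\phi'(U)\|_2^2\lesssim\|\phi(U)\|_2$. This is the Landau–Kolmogorov inequality on $[a,b]$, combined with (C1).

**Proof of the claim in Remark 2.1:** Put $\Delta=\gamma-\gamma_0$ and $s=\|\phi(U_\gamma)-g_0(U)\|_2$. We may assume $s\le|\Delta|$. Then $\|(\phi-g_0)(U)\|_2\lesssim|\Delta|$. Expand $\phi$ about $U$, subtract the conditional mean given $U$, and use (F3). This gives
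$$s\ge\|\phi'(U)\eta^\top\Delta\|_2-C|\Delta|^2\ge(\Delta^\top V\Delta)^{1/2}-C|\Delta|^{3/2}.\qquad\blacksquare$$

### A.1. One batch

Fix a nonrandom pilot and put $\delta=\gamma_0-\tilde\gamma$. Call the pilot *admissible* for batch size $N$ if, for a constant $C_*$,
$$|\delta|\le C_*N^{-1/3},\qquad|\hat a-a|+|\hat b-b|\le C_*N^{-2/9}.$$
Let $h=N^{-1/4}$, $h_0=N^{-1/5}$ and $\mu=1+\sqrt N|\delta|$. Then $|\delta|\le\mu h^2$ and $\mu h=o(1)$. Put $\xi=w(U)\eta$, $R^*=R(\gamma_0)$ and
$$A_w=E\{g_0'(U)\xi\eta^\top\},\qquad B_w=E(\xi\xi^\top\sigma^2),\qquad B=\langle R^*R^{*\top}\sigma^2\rangle.$$

**Lemma A.1:** *For an admissible pilot there is an event $\mathcal D$, determined by the covariates, with $P(\mathcal D^c)\lesssim1/N$, on which $R$, $h\kappa(\tilde U)$ and $R^*$ are bounded. Let $O_r(x)$ denote a variable whose $L^r$ norm on $\mathcal D$ is $O(x)$. Then:*

*(a) $\|R^*-\xi\|_N$, $B-B_w$ and $\hat A-A_w$ are $O_2(\mu h)$.*

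*(b) $\Psi(\gamma_0)=\langle R^*\varepsilon\rangle+O_1(\mu^3/N)$.*

*(c) Under (C5), $B=B_w+O_1(\mu^2h^2)$ and $\hat A=A_w+O_2(\mu h_0^2)+O_1(\mu^2h^2)$.*

**Proof:** *Spline estimates.* Let cell $I_j$ have length $\ell_j$. Let $f_j$ be the density at its midpoint and $x_j$ the increasing affine map of the cell onto $[0,1]$. Now double each end cell outwards, keeping $\ell_j,f_j,x_j$ unchanged. The cells then contain every $U_t=U-tZ^\top\delta$, $0\le t\le1$, and $P(U_t\in I_j)\lesssim\ell_j$. Let $\|\cdot\|$ and $\|\cdot\|_\infty$ be the Lebesgue $L^2$ and supremum norms on their union.

Let $\mathcal D$ be the event that
$$\Big|\langle1_{I_j}(\tilde U)x_j(\tilde U)^k\rangle-\frac{f_j\ell_j}{k+1}\Big|\le\frac{f_j\ell_j}{100}\qquad\text{for all }j\text{ and }k=0,1,2.$$
By admissibility and (C1), the difference has expectation $o(\ell_j)$. Bernstein's inequality gives $P(\mathcal D^c)\lesssim1/N$. We work on $\mathcal D$, where $\|\phi(\tilde U)\|_N\asymp\|\phi(U)\|_2\asymp\|\phi\|$ for every cellwise linear $\phi$.

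Let $H_j$ be the hat basis of $\mathcal H$, and $\bar\ell_j$ the total length of the cells adjacent to knot $j$. A cell contributes about $f_j\ell_j/3$ to each of its diagonal Gram entries and about $f_j\ell_j/6$ to its off-diagonal entry. On $\mathcal D$, row $j$ of the Gram matrix is therefore diagonally dominant with margin of order $\bar\ell_j$. Considering the largest coefficient of $\phi\in\mathcal H$ gives
$$\|\phi\|_\infty\lesssim\max_j|\langle\phi(\tilde U)H_j(\tilde U)\rangle|/\bar\ell_j.$$
Hence $\Pi$ is bounded in supremum norm, and $R$ is bounded. Since $|\mathcal L(H_j)|\lesssim1$, we also have $\|\kappa\|_\infty\lesssim1/h$ and $|R^*-R|\lesssim\mu h$.

For a function $v$ of $X$, let $\bar v\in\mathcal H$ minimize $\|v-\bar v(U)\|_2$. The same argument gives $\|\bar v\|_\infty\lesssim\sup|v|$. For $\phi\in\mathcal H$, with TV denoting total variation,
$$\begin{gathered}\|\phi'\|\lesssim\|\phi\|/h,\qquad \mathrm{TV}(\phi')\lesssim\|\phi\|/h^2,\\ \|\phi(\tilde U)-\phi(U)\|_2\lesssim|\delta|\,\|\phi'\|,\qquad E\sup_t|\phi'(U_t)-\phi'(U)|\lesssim|\delta|\,\mathrm{TV}(\phi').\end{gathered}\tag{A1}$$
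The last bound holds because a given knot lies between $U$ and $\tilde U$ with probability $O(|\delta|)$.

Let $\mathcal I$ denote interpolation at the knots. For a function in $\mathcal G$, the interpolation error on $I_j$ is $O(\ell_j^2)$ and its derivative is $O(\ell_j)$. The corresponding $L^2$ errors are $O(h^2)$ and $O(h)$, because $h_0^5=h^4$ and $h_0^3\le h^2$.

Let $\bar g$ be the population projection of $g_0(U)$, and $e=g_0-\bar g$. The spline $\bar g-\mathcal Ig_0$ is the projection of the interpolation error. It thus has $L^2$ norm $O(h^2)$ and supremum norm $O(h_0^2)$. With (A1), this gives
$$\|e(U)\|_2\lesssim h^2,\quad\|e\|_\infty\lesssim h_0^2,\quad\|\bar g'\|_\infty+\mathrm{TV}(\bar g')\lesssim1,\quad\|\bar g'(U_t)-g_0'(U)\|_2\lesssim h.\tag{A2}$$

*The weights.* For a fixed function $v$ with $\bar v=0$,
$$\|\Pi v\|_N=O_2(\mu h\|v\|_2).\tag{A3}$$
Indeed, $\|\Pi v\|_N\lesssim\sup_{\phi\in\mathcal H,\|\phi\|=1}|\langle v\phi(\tilde U)\rangle|$. The mean of this average is $E[v\{\phi(\tilde U)-\phi(U)\}]=O(\mu h\|v\|_2)$. An orthonormal basis of $\mathcal H$ satisfies $\sum_k\phi_k^2\lesssim1/h$. The supremum of the centred average therefore has second moment $O\{\|v\|_2^2/(Nh)\}=O(h^3\|v\|_2^2)$.

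We have $(I-\Pi)Z=\eta-\Pi\eta+(I-\Pi)m(U)$, and
$$\|(I-\Pi)m(U)\|_N\le\|m(U)-\mathcal Im(\tilde U)\|_N=O_2(\mu h^2).$$
Since $w$ is Lipschitz and constant on the end cells, $\|w\phi-\mathcal I(w\phi)\|_N\lesssim h\|\phi\|$ for $\phi\in\mathcal H$. Apply this to the components of $\Pi\eta$, and use (A3) and $w(\tilde U)=w(U)+O(|\delta|)$. We obtain
$$R=\xi-\Pi\xi+r,\qquad\|r\|_N=O_2(\mu h^2),\qquad\|\Pi\xi\|_N=O_2(\mu h).\tag{A4}$$
This proves the first two assertions of (a). As $\langle(\Pi\xi)v\rangle=\langle(\Pi\xi)(\Pi v)\rangle$, it also gives
$$\langle Rv\rangle=E(\xi v)+O_1(\mu^2h^2\|v\|_2)\qquad\text{if }\bar v=0.\tag{A5}$$

*The bias and the slope.* Let $\nu=g_0(U)-\bar g(\tilde U)$. By (2),
$$\begin{aligned}\hat A&=\mathcal L(\bar g)+\mathcal L(\Pi\nu)+\langle\kappa\varepsilon\rangle,\\ \Psi(\gamma_0)-\langle R^*\varepsilon\rangle&=\langle R\nu\rangle-\mathcal L(\bar g)\delta-\mathcal L(\Pi\nu)\delta.\end{aligned}\tag{A6}$$
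By (A1) and (A2), $\nu=e(U)+\bar g'(\tilde U)Z^\top\delta+\nu_1$ with $E|\nu_1|\lesssim|\delta|^2$. Apply (A5) to $e(U)$, noting that $E\{\xi e(U)\}=0$. This yields
$$\langle R\nu\rangle-\mathcal L(\bar g)\delta=O_1(\mu^2h^4).$$

Next let $\psi=g_0'm$, which is Lipschitz. The population projection $\bar\psi$ of $\psi(U)$ is also that of $g_0'(U)Z$. We have $\|\bar\psi-\mathcal I\psi\|\lesssim h$, so $\|\bar\psi'\|\lesssim1$. Put $v_0=g_0'(U)Z-\bar\psi(U)$. Since $\bar g(U)-\bar g(\tilde U)=Z^\top\delta\int_0^1\bar g'(U_t)\,dt$, (A1) and (A2) give
$$\nu=\bar\psi(\tilde U)^\top\delta+e(U)+v_0^\top\delta+\nu_2,\qquad\|\nu_2\|_2\lesssim h|\delta|.$$
By (A3), $\|\Pi\nu-\bar\psi^\top\delta\|=O_2(\mu^2h^3)$. As $|\mathcal L(\phi)|\lesssim\|\phi'\|$, it follows that
$$\mathcal L(\Pi\nu)=O_2(\mu^2h^2).\tag{A7}$$
This proves (b). Also, $\mathcal L(\bar g)=A_w+O_2(\mu h)$ by (A2) and (A4), and $\langle\kappa\varepsilon\rangle=O_2(h)$. This completes (a).

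*Proof of (c).* Put $\mathcal M(\phi)=E\{\xi Z^\top\phi'(U)\}=\int_a^bwfK_0\phi'$. Under (C5), integration by parts gives
$$|\mathcal M(\phi)|\lesssim|\phi(a)|+|\phi(b)|+\|\phi\|.\tag{A8}$$
For a fixed bounded $v$, write
$$\langle(\Pi\xi)v\rangle=\langle(\Pi\xi)\{v-\bar v(U)\}\rangle+\langle(\Pi\xi)\{\bar v(U)-\bar v(\tilde U)\}\rangle+\langle\xi\bar v(\tilde U)\rangle.$$
The first two terms are $O_1(\mu^2h^2)$ by (A3) and (A1). The last has standard deviation $O(h^2)$ and mean $-\mathcal M(\bar v)\delta+O(|\delta|^2/h^2)=O(\mu^2h^2)$. Hence
$$\langle Rv\rangle=E(\xi v)+O_1(\mu^2h^2)\qquad\text{for bounded }v.\tag{A9}$$
Taking $v=\bar g'(\tilde U)Z^\top$ gives $\mathcal L(\bar g)=A_w-\mathcal M(e)+O_1(\mu^2h^2)$, where $|\mathcal M(e)|\lesssim h_0^2$.

We also have
$$|\mathcal L(\phi)-\mathcal M(\phi)|\le\Xi\|\phi\|\quad\text{for all }\phi\in\mathcal H,\qquad\Xi=O_2(\mu).\tag{A10}$$
To see this, first replace $R$ by $\xi$, at cost $O_2(\mu h)\|\phi'\|$. Then replace the average by its mean, at cost $O_2(h^{3/2})\|\phi'\|$; this is the basis argument for (A3), applied to step functions. Finally replace $\tilde U$ by $U$, at cost $O\{|\delta|\mathrm{TV}(\phi')\}$.

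The end cells have length of order $h_0$, so $|\phi(a)|+|\phi(b)|\lesssim h_0^{-1/2}\|\phi\|$ on $\mathcal H$. By (A8) and (A10), $\|\kappa\|_N\lesssim h_0^{-1/2}+\Xi$. Since $h^2h_0^{-1/2}=h_0^2$, we get $\langle\kappa\varepsilon\rangle=O_2(\mu h_0^2)$. With (A6) and (A7), this proves the claim for $\hat A$.

For $B$, (A8) and (A10) give $\langle\kappa R_j\sigma^2\rangle=\mathcal L\{\Pi(R_j\sigma^2)\}=O_2(\mu)$ for each component $R_j$. Thus $B=\langle RR^\top\sigma^2\rangle+O_1(\mu^2h^2)$. Now write
$$RR^\top=R\xi^\top+\xi R^\top-\xi\xi^\top+(R-\xi)(R-\xi)^\top$$
and apply (A9) and (A4). $\blacksquare$

### A.2. The pilot

Put $\beta=\|(\tilde g-g_0)(U)\|_2+|(\tilde g-g_0)(a)|+|(\tilde g-g_0)(b)|$, where the norm is computed with the pilot held fixed.

**Lemma A.2:** *There is an event $\mathcal E$, determined by the training fold, with $P(\mathcal E^c)\lesssim N^{-1/2}$, on which the pilot from Steps 2–4 is admissible and $\beta\le N^{-1/8}$. Moreover, $E(\mu^31_{\mathcal E})\lesssim1$ and $E(\beta^21_{\mathcal E})\lesssim N^{-4/5}$.*

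**Proof:** Consider Schoenberg's quadratic spline, whose B-spline coefficients are the values of $g_0$ at the centres of the B-splines. Its values and its first two derivatives are convex combinations of the values and difference quotients of $g_0$, so it belongs to $\mathcal G_N$. The construction reproduces lines, so its uniform error is $O(N^{-2/5})$.

In Step 2, clipping changes the regression function by $O(n_0^{-1/5})$. The class $\{\phi(U_\gamma):\phi\in\mathcal G,\gamma\in\Gamma\}$ has supremum-norm entropy $O(1/s)$ at radius $s$. Apply Dudley's bound and the bounded differences inequality. With probability at least $1-1/N$, the averaged criterion, without the squared response, is uniformly within $O\{n_0^{1/10}(\log N/n_0)^{1/2}\}$ of its mean. On this event,
$$\|g^0(U_{\gamma^0})-g_0(U)\|_2\lesssim n_0^{-1/5}(\log N)^{1/4}\lesssim N^{-1/21}.$$
By (5), $|\gamma^0-\gamma_0|\lesssim N^{-1/21}\lesssim N_1^{-1/3}$, because $1/21>32/729$. By (F3), $\|(g^0-g_0)'(U)\|_2=o(1)$.

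Except with probability $2\exp(-N^{1/36}/L)$, the extreme values of $U$ in this subsample are within $N^{-2/9}$ of $a$ and $b$. Any iterate with error $O(N_q^{-1/3})$ is then admissible for batch size $N_q$.

Given such an iterate, the root of $\Psi$ equals $\gamma_0+\hat A^{-1}\Psi(\gamma_0)$. Apply Lemma A.1 with $\mu\lesssim N_q^{1/6}$ and $A_w=V+o(1)$. It gives $\Psi(\gamma_0)=O_1(N_q^{-1/2})$ and $P\{|\hat A-V|>1/(2L)\}\lesssim N_q^{-1/6}$. So the error of the root exceeds $tN_q^{-1/2}$ with probability $O(1/t)$, for $1\le t\le N_q^{1/6}$.

For $q\le5$, choose a constant $t$ that makes this probability at most $1/100$. A majority of $s$ independent batches fail with probability at most $5^{-s}$. Hence $|\gamma^q-\gamma_0|\lesssim N_q^{-1/2}\lesssim N_{q+1}^{-1/3}$, except with probability $1/N$.

In the last repetition, the median fails only if four of the seven batches do. Given success so far, $P(\sqrt N|\delta|>t)\lesssim t^{-4}$ for $1\le t\le N^{1/6}$. Thus $|\delta|\le N^{-1/3}$ except with probability $O(N^{-2/3})$, and $\mu^3$ has bounded expectation on that event.

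In Step 4, the analogue of $\mathcal D$ fails with probability $O(1/N)$. When it holds, each fitted value is a linear combination of the responses in its cell, with weights $O\{1/(Nh_0)\}$ that reproduce lines. Since $Y=g_0(\tilde U)+O(|\delta|)+\varepsilon$, the expected squared supremum error on a cell is
$$O\{h_0^4+|\delta|^2+1/(Nh_0)\}=O(N^{-4/5}).$$
The criterion in Step 4 is a squared norm, and the end cells contain $a$ and $b$. Comparing $\tilde g$ with Schoenberg's spline therefore gives the bound on $E\beta^2$. Finally, Markov's inequality allows us to remove $\{\beta>N^{-1/8}\}$ at cost $O(N^{-11/20})$. $\blacksquare$

### A.3. Two lemmas on normal approximation

The first lemma handles studentization with three moments. For the scalar Student statistic, see Bentkus and Götze (1996).

**Lemma A.3:** *Let $r_i\in\mathbb R^d$ be bounded and nonrandom. Let $\varepsilon_i$ be independent and centred, with bounded third absolute moments. Put $W=\sqrt N\langle r\varepsilon\rangle$ and $\tilde B=\langle rr^\top\varepsilon^2\rangle$, and suppose $B=E\tilde B\ge cI$. There are a random symmetric matrix $B^\sharp$ with $|B^\sharp-B|\le c/2$ and an event $\mathcal A$ such that*
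$$\rho(B^{-1/2}W)+\rho\{(B^\sharp)^{-1/2}W\}+E\{(1+|W|^2)|B^\sharp-B|^2\}+P(\mathcal A^c)\lesssim N^{-1/2},$$
*and $E(|\tilde B-B^\sharp|^21_{\mathcal A})\lesssim1/N$.*

**Proof:** The bound on $\rho(B^{-1/2}W)$ is (F1). For a large constant $\tau$, let $\mathcal B$ be the $\sigma$-field generated by the variables $\varepsilon_i1(|\varepsilon_i|>\tau)$. Define
$$s_i=E(\varepsilon_i^2\mid\mathcal B)1(|\varepsilon_i|\le\sqrt N),\qquad\Delta_i=\frac{r_ir_i^\top(s_i-Es_i)}N,\qquad z_i=\frac{r_iE(\varepsilon_i\mid\mathcal B)}{\sqrt N}.$$
The pairs $(z_i,\Delta_i)$ are independent, centred and $\mathcal B$-measurable. Put $\Delta=\sum\Delta_i$, $z=\sum z_i$ and
$$B^\sharp=B+\Delta1(|\Delta|\le c/2),\qquad\mathcal A=\{|\Delta|\le c/2,\ \max_i|\varepsilon_i|\le\sqrt N\}.$$

With $y_i=(1+|\varepsilon_i|)/\sqrt N$, we have $|z_i|\lesssim y_i$, $|\Delta_i|\lesssim\min(1,y_i^2)$ and $\sum Ey_i^3\lesssim N^{-1/2}$. Expanding the squares gives
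$$E\{(1+|W|^2+|z|^2)|\Delta|^2\}\lesssim\sum_iE\{(1+y_i^2)|\Delta_i|^2\}\lesssim N^{-1/2}.\tag{A11}$$
Together with Markov's inequality, this also bounds $P(\mathcal A^c)$. On $\mathcal A$,
$$\tilde B-B^\sharp=\big\langle rr^\top\{\varepsilon^2-E(\varepsilon^2\mid\mathcal B)\}\big\rangle+O(N^{-1/2}).$$
The summands are bounded, independent and centred, which proves the last assertion.

Given $\mathcal B$, the vector $W-z$ is a sum of independent centred terms of size $O(N^{-1/2})$. Its conditional covariance is within $O(N^{-1/2})$ in $L^1$ of its mean $\Sigma_\tau$. Also $\Sigma_\tau=B+O(1/\tau)\ge cI/2$. For convex $A$, let
$$F(x,D)=P\{D^{-1/2}(x+\Sigma_\tau^{1/2}\zeta)\in A\}.$$
Applying (F1) conditionally gives, for both $D=B$ and $D=B^\sharp$,
$$P(D^{-1/2}W\in A)=EF(z,D)+O(N^{-1/2}).$$

The Gaussian measure of $A$ has bounded derivatives in the mean and covariance when the covariance is bounded below. By the chain rule, $|\partial_DF|+|\partial_x\partial_DF|\lesssim1+|x|$ and $|\partial_D^2F|\lesssim1+|x|^2$. Hence, whether or not $|\Delta|\le c/2$,
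$$F(z,B^\sharp)-F(z,B)=\sum_i\partial_DF(z,B)[\Delta_i]+O\{(1+|z|^2)|\Delta|^2\}.$$
Replacing $z$ by $z-z_i$ in the $i$th term makes its mean zero, and costs at most a constant times
$$E\{(1+|z-z_i|+|z_i|)|z_i||\Delta_i|\}\lesssim Ey_i^3.$$
Summing over $i$ and using (A11) completes the proof. $\blacksquare$

In the next lemma, $\rho(\cdot\mid D)$ refers to the conditional law given $D$.

**Lemma A.4:** *Let $\Lambda_k$ be a function of $D_k$, and $G_k$ a function of $(D_k,D_{\pi(k)})$, with*
$$\rho(\Lambda_k)\le\epsilon,\qquad E\rho(G_k\mid D_{\pi(k)})\le\epsilon,\qquad\|G_k-\Lambda_k\|_2^3\le\epsilon.$$
*Put $G=6^{-1/2}\sum_kG_k$. Suppose $|T-G|\le\sum_{k,l\le6}\varrho_{kl}$ outside an event of probability at most $\epsilon$. Here each $\varrho_{kl}\ge0$ is a function of $(D_1,D_2,D_3,D_k,D_l)$ with $E\min(1,\varrho_{kl})\le\epsilon$. Then $\rho(T)\le C_d\epsilon$.*

**Proof:** Consider a sum of these variables in which fold $k$ enters only through $G_k$ or only through $\Lambda_k$. By conditioning on everything else, we can replace that term by an independent standard normal vector. This changes the probability of any convex set by at most $\epsilon$.

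Replace $G_4,G_5,G_6$ in this way. For convex $A$, we obtain
$$P(G\in A)=EF(G_1+G_2+G_3)+O(\epsilon),\qquad F(x)=P(x+\sqrt3\,\zeta\in\sqrt6A).$$
The third derivatives of $F$ are bounded uniformly in $A$. For $J\subset\{1,2,3\}$, put
$$F_J=F\Big(\sum_{k\in J}G_k+\sum_{k\le3,\,k\notin J}\Lambda_k\Big).$$
If $J$ is a proper subset, the cycle of dependence is broken, and the three terms can be replaced one after another. So $EF_J=P(\zeta\in A)+O(\epsilon)$.

The alternating sum $\sum_J(-1)^{3-|J|}F_J$ is a third mixed difference. It is bounded in absolute value by $C\prod_{k\le3}|G_k-\Lambda_k|$. Each fold occurs in exactly two factors. Two applications of the Cauchy–Schwarz inequality, a case of Finner (1992), give
$$E\prod_{k\le3}|G_k-\Lambda_k|\le\prod_{k\le3}\|G_k-\Lambda_k\|_2\le\epsilon.$$
The signs of the seven proper subsets sum to $-1$. Therefore $\rho(G)\lesssim\epsilon$.

Outside the exceptional event, if exactly one of $T$ and $G$ lies in $A$, then $\operatorname{dist}(G,\partial A)\le36\varrho_{kl}$ for some $k,l$. For each pair, choose $j\in\{4,5,6\}\setminus\{k,l\}$ and condition on all folds except $D_j$. This fixes $\varrho_{kl}$ and every summand of $G$ except $G_j$. A neighbourhood of $\partial A$ is a difference of two nested convex sets. By (F2), the conditional probability is at most $C\min(1,\varrho_{kl})+2\rho(G_j\mid D_1)$. Taking expectations completes the proof. $\blacksquare$

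### A.4. Proof of Theorem 2.1

For fold $k$, let $\mathcal F_k$ be the event that $\mathcal E$ holds for its pilot, $\mathcal D$ holds for its covariates, and $B_k\ge I/(2L)$. On $\mathcal E$, (F3) gives
$$\|w(U)-g_0'(U)\|_2^2\lesssim\beta+h_0^3=o(1).\tag{A12}$$
So $A_w=V+o(1)$ and $B_w=S+o(1)$. Lemmas A.1(a) and A.2 and Chebyshev's inequality give $\hat A_k=V+o_p(1)$, $B_k=S+o_p(1)$ and
$$P(\mathcal F_k^c)+P\{|\hat A_k-V|>1/(2L)\}\lesssim N^{-1/2}.\tag{A13}$$
With $W_k=\sqrt N\langle R^*\varepsilon\rangle$ on fold $k$, Lemma A.1(b) gives
$$\sqrt N\,\Psi_k(\gamma_0)=W_k+b_k,\qquad E(|b_k|1_{\mathcal F_k})\lesssim N^{-1/2}.\tag{A14}$$

Put $\Lambda_k=S^{-1/2}\sqrt N\langle g_0'(U)\eta\varepsilon\rangle$. On $\mathcal F_k$, apply Lemma A.3 with $r=R^*$, conditionally on the training fold and the covariates of fold $k$. Set $G_k=B_k^{-1/2}W_k$ and $G_k^\sharp=(B_k^\sharp)^{-1/2}W_k$. Off $\mathcal F_k$, set both equal to $\Lambda_k$.

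On $\mathcal F_k$, the conditional second moment of $G_k-\Lambda_k$ is at most a constant times $|B_k-S|^2+\|R^*-g_0'(U)\eta\|_N^2$. By (A12) and Lemmas A.1–A.3,
$$\|G_k-\Lambda_k\|_2+\|G_k^\sharp-\Lambda_k\|_2\lesssim N^{-1/5}.\tag{A15}$$
Thus both $(G_k)$ and $(G_k^\sharp)$ satisfy the first three hypotheses of Lemma A.4 with $\epsilon=CN^{-1/2}$.

*Part (i).* Let $\bar A=\sum_k\hat A_k/6$. Outside an event of probability $O(N^{-1/2})$, the matrix $\bar A^{-1}$ is bounded and
$$\sqrt n(\hat\gamma-\gamma_0)=\bar A^{-1}6^{-1/2}\sum_k(B_k^{1/2}G_k+b_k).\tag{A16}$$
By (A15), this equals $V^{-1}n^{-1/2}\sum_ig_0'(U_i)\eta_i\varepsilon_i+o_p(1)$, which gives the limit. Since balls are convex, $P(|G_k|>cN^s)\lesssim N^{-1/2}$ for fixed $c,s>0$. Taking $s=1/6$ proves the tail bound.

*Part (ii).* Let $v=g_0(U)-\tilde g(\tilde U)$. It is bounded, and $\|v\|_2^2\lesssim\beta^2+|\delta|^2$. We have
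$$\hat B_k(\gamma_0)=\tilde B_k+2\langle R^*R^{*\top}v\varepsilon\rangle+\langle R^*R^{*\top}v^2\rangle.$$
On $\mathcal F_k$, the variable $e_k=|\hat B_k(\gamma_0)-B_k^\sharp|1_{\mathcal A_k}$ therefore has conditional $L^2$ norm $O(N^{-1/2}+\langle v^2\rangle)$. Put
$$\varrho_{kk}=|\sqrt N\hat B_k(\gamma_0)^{-1/2}\Psi_k(\gamma_0)-G_k^\sharp|,$$
with value one where this is undefined, and $\varrho_{kl}=0$ for $k\ne l$. On $\mathcal F_k\cap\mathcal A_k$,
$$\min(1,\varrho_{kk})\lesssim e_k(1+|W_k|)+|b_k|.$$
The conditional Cauchy–Schwarz inequality gives $E\min(1,\varrho_{kk})\lesssim N^{-1/2}$. Lemma A.4, applied to $(G_k^\sharp)$, proves the Berry–Esseen bound.

Truncation at $\sqrt N$ and Chebyshev's inequality give $\langle\varepsilon^2\rangle\le C$, except with probability $O(N^{-1/2})$. On this event and $\mathcal F_k$, the derivative of $\hat B_k(\gamma)$ is $O(1/h)$ for $|\gamma-\gamma_0|\le2n^{-1/3}$. Uniformly on this ball,
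$$\hat B_k(\gamma)=\hat B_k(\gamma_0)+O(N^{-1/12})=S+o_p(1).$$
Also $\sqrt N|\Psi_k(\gamma)|=O_p(1+\sqrt n|\gamma-\hat\gamma|)$ and $\sum_k\Psi_k(\gamma)=6\bar A(\hat\gamma-\gamma)$. These give (6).

Let $p=2$. Except with probability $O(N^{-1/2})$, both $\hat A_k$ and $\hat B_k(\gamma)$ lie between positive constants on this ball, and $|\Psi_k(\gamma)|\lesssim N^{-1/3}$. The derivative of $\hat B_k^{-1/2}\Psi_k$ is then $-\hat B_k^{-1/2}\hat A_k+O(N^{-1/12})<0$.

*Part (iii).* The function $w-\tilde g'$ is $O(h_0)$ on the end cells and zero on the inner cells. Integration by parts gives
$$\int_a^b(w-g_0')g_0'fK_j=O(\beta+h_0^2),\qquad j=0,1.$$
With (A12), this shows $|A_w-V|+|B_w-S|\lesssim\beta+h_0^2$. By Lemmas A.1(c) and A.2,
$$(|\hat A_k-V|+|B_k-S|)1_{\mathcal F_k}\le x_k+y_k,\qquad\|x_k\|_2\lesssim N^{-2/5},\quad Ey_k\lesssim N^{-1/2},$$
where $x_k,y_k\ge0$ are functions of $(D_k,D_{\pi(k)})$. Where (A16) holds,
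$$\big|\sqrt n\,S^{-1/2}V(\hat\gamma-\gamma_0)-G\big|\lesssim\sum_k|b_k|1_{\mathcal F_k}+\sum_{k,l}(x_k+y_k)|G_l|.$$
Moreover,
$$E\min\{1,(x_k+y_k)|G_l|\}\le\|x_k\|_2\|G_l\|_2+N^{1/10}Ey_k+P(|G_l|>N^{1/10})\lesssim N^{-2/5}.$$
Apply Lemma A.4 with $\epsilon=CN^{-2/5}$. The matrices $S^{-1/2}V$ and $\Omega^{-1/2}$ differ by an orthogonal factor, which leaves $\rho$ unchanged. $\blacksquare$

### A.5. Proof of Theorem 2.2

Let $X_1$ be uniform on $[0,1]$. Let $Z=X_1(1-X_1)Z^0$, where $Z^0$ is independent of $X_1$ and uniform on $[-1,1]^d$. Take $\gamma_0=(\theta,0,\dots,0)^\top$.

For $|\theta|\le1/2$ and $|z|\le1$, the map $x\mapsto x+\theta zx(1-x)$ is a smooth bijection of $[0,1]$ with derivative in $[1/2,3/2]$. Hence $f$ is bounded away from zero, and $f,m,K_0$ are smooth in $(u,\theta)$. By symmetry, $K_0$ is diagonal. At $\theta=0$, we have $f=1$ and $K_0=k(u)I$, where $k(u)=u^2(1-u)^2/3$. In view of Remark 2.1, all laws below belong to $\mathcal P_1$ for large $n$.

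*Part (i).* Take independent $N(0,1)$ errors. Fix nonzero smooth functions $g_*$ and $\psi$, supported in $(0,0.4)$ and $[-1/4,1/4]$ respectively. For $J=\lceil n^{1/5}\rceil$, a constant $\tau\in(0,1]$ and signs $\omega_j$, define
$$g_\omega(u)=g_*(u)+\tau J^{-2}\sum_{0.6J\le j\le0.9J}\omega_j\psi(Ju-j).$$
Constants below do not depend on $\tau$. With $v_*=\int g_*'^2k$, we have $\int g_\omega'^2k\ge v_*+2c_1\tau^2J^{-2}$ for some $c_1>0$. Put
$$v_1=v_*+c_1\tau^2J^{-2},\qquad\theta_1=2t/\sqrt{nv_1}.$$
For $\theta\in\{0,\theta_1\}$, every $\omega$ and large $n$, we have $\Omega_{11}^{-1}=\int g_\omega'^2k+O(\theta_1)\ge v_1$.

Let $Q_0$ and $Q_1$ be the sample laws at these two values of $\theta$, averaged over uniform signs. Each error of the test $1(\check\theta\ge\theta_1/2)$ implies one of the tail events in the theorem. It therefore suffices to prove
$$\int\min(dQ_0,dQ_1)\ge2\Phi(-t)+cJ^{-2}.\tag{A17}$$

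Condition on the covariates. As $\theta_1=o(1/J)$, only observations with $X_1\le1/2$ involve $g_*$, and only those with $|JX_1-j|<1/2$ involve the $j$th bump. Both conditional laws are products over these groups. The remaining observations have the same law under both.

In the first group, the laws are Gaussian with identity covariance and densities $p_0,p_1$. Let $D$ be the distance between their means. Then
$$ED^2=4t^2v_*/v_1+O(n^{-1/2}),\qquad\operatorname{Var}(D^2)=O(1/n).$$
Hence $ED\le2t-c_2\tau^2J^{-2}+O(n^{-1/2})$. Except with probability $O(1/n)$, we have $t\le D\le3t$ and every bump group has at most $2n/J$ members. We work on that event.

In a bump group, the laws are equal mixtures of $N(\pm y,I)$ and of $N(\pm y',I)$, where $|y|+|y'|\lesssim\tau$ and $|y-y'|^2\lesssim\tau^2J^{-3}$. The density of the first relative to $N(0,I)$ is at least $e^{-|y|^2/2}$. The inner product of the two relative densities under $N(0,I)$ is $\cosh(y^\top y')$. Their chi-square divergence is thus at most
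$$e^{|y|^2/2}\sum_{s\ge1}\frac{|y^{\otimes2s}-y'^{\otimes2s}|^2}{(2s)!}\lesssim\tau^2|y-y'|^2\lesssim\tau^4J^{-3}.$$
So the likelihood ratio $\ell$ of all bump groups together has mean one and variance $O(\tau^4J^{-2})$ under $Q_0$.

Let $H(x)=\int\min(p_0,xp_1)$. Then $H(1)=2\Phi(-D/2)$ and $H'(x)=\Phi(-D/2-D^{-1}\log x)$. Thus $H''$ is bounded on $(0,\infty)$, uniformly for $D\in[t,3t]$. By Taylor's formula, the conditional version of the left side of (A17) is
$$E_{Q_0}H(\ell)\ge2\Phi(-D/2)-C\tau^4J^{-2}.$$
Average over the covariates and use the convexity of $\Phi(-x/2)$ for $x\ge0$. This gives
$$\int\min(dQ_0,dQ_1)\ge2\Phi(-t)+(c_3\tau^2-C\tau^4)J^{-2}-O(n^{-1/2}).$$
A small fixed $\tau$ proves (A17).

*Part (ii).* Take a link equal to $u$ on $[0,1]$. Let $P_\theta$ be the law of $Y=X_1+\theta Z_1+\varepsilon$ with standard normal errors. Put $\Delta=\tau/n$ and $q=\Delta^{3/2}$. Obtain $P_\theta'$ by adding $\Delta Z_1/q$ to each response independently with probability $q$.

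Under $P_\theta'$, the true coefficient is $\theta+\Delta$. The errors have bounded third moments, because $\Delta^3/q^2=1$. Their conditional variance is $1+Z_1^2\Delta^{1/2}(1-q)$, so (C5) holds. The total variation distance between the two sample laws is at most $nq=\tau^{3/2}n^{-1/2}$.

Let $e_n$ be the supremum in the statement. Comparing the coverage under these two laws gives
$$P_\theta(\theta\le\theta^+<\theta+\Delta)\le2e_n+\tau^{3/2}n^{-1/2}.\tag{A18}$$
Under $P_0$, the event $\{\sqrt n|\theta^+|\le t,\ |\sum_iZ_{i1}\varepsilon_i|\le\sqrt n\}$ has probability at least $1/2-1/16$. On it, the likelihood ratio
$$\exp\Big(\theta\sum_iZ_{i1}\varepsilon_i-\frac{\theta^2}2\sum_iZ_{i1}^2\Big)$$
is bounded below by a positive constant for all $|\theta|\le2t/\sqrt n$.

Sum (A18) over the $O(\sqrt n/\tau)$ multiples of $\Delta$ in this range. The left sides add up to at least a positive constant. Hence $2e_n\ge(c_4\tau-\tau^{3/2})n^{-1/2}$, and a small fixed $\tau$ completes the proof. $\blacksquare$
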